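# Moment Selection without a Penalty: When Empirical Likelihood Is Consistent under Invalid Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalties are attached to the empirical likelihood (EL) because invalid moment conditions are expected to make it inconsistent. We show that EL carries a penalty of its own. Consider i.i.d. data and a fixed number of moment functions that have more than two finite moments and are unbounded in every direction. Uniformly on a compact parameter space, the EL criterion is then asymptotically a shrinkage GMM criterion whose penalty is the gauge of the convex hull of the data. This penalty can remove invalid moments. In linear models with additive errors, we give a necessary and sufficient condition on the error law for ordinary EL to be consistent whenever the valid moments hold a weighted majority. For i.i.d. symmetric error coordinates, the condition holds for exponential, stretched exponential, and lognormal tails, and it fails for normal and power tails. In its subexponential case we find the exact rate, which is slower than any power of $n$. In nonlinear models, EL is also consistent when a trusted identifying set of moments has much smaller extremes than the doubtful ones. Whenever EL is consistent and the valid moments satisfy the usual regularity conditions, a refitting rule with no tuning sequence has the oracle property.

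## 1. Introduction

Let $Z_1,\dots,Z_n$ be independent copies of $Z$, and let $g(z,\theta)$ be a vector of $r$ moment functions of $\theta\in\Theta\subset\mathbb R^p$. The empirical likelihood (EL) estimator $\hat\theta_n$ [1, 2] is any measurable minimizer of

$$
\ell_n(\theta)=\inf\Big\{-\sum_{i=1}^n\log(n\omega_i):\ \omega_i>0,\ \sum_{i=1}^n\omega_i=1,\ \sum_{i=1}^n\omega_i\,g(Z_i,\theta)=0\Big\}. \tag{1}
$$

If $E[g(Z,\theta_0)]=0$, this estimator is efficient and has good higher order properties [3]. If some of these equations are false, the generalized method of moments (GMM) usually converges to a wrong value [4], and the same is commonly assumed of EL. Liao [5] therefore gives each doubtful moment a slack parameter and shrinks the slacks to zero. Song [6] carries this device over to EL, and Chang, Shi, and Zhang [7] develop it in high dimensions. All three require a set of moments known to be valid (set-1) and a tuning sequence for penalizing the others (set-2).

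We ask what EL does with invalid moments when no penalty is added. For unbounded moment functions, the known answers are negative. Schennach [8] showed that root-$n$ convergence can be lost. The population divergence can vanish at every $\theta$, so that it defines no pseudo-true value [9]. The closest work is that of Ghosh and Chaudhuri [10]. For one false moment at a fixed $\theta$, under conditions on the sample maxima and their spacings, they prove that $\ell_n(\theta)$ is asymptotic to $n|E[g]|/\max_i|g(Z_i,\theta)|$. They note that the extension to several moments is not straightforward.

We find that EL often selects the moments by itself. Suppose that three measurements have means $\theta_0,\theta_0,\theta_0+b$ and i.i.d. Laplace errors, and that all three are treated as unbiased. Continuously updated GMM converges to $\theta_0+b/3$. Ordinary EL converges to $\theta_0$ for every $b$, without being told which measurement is biased. Our results are as follows.

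1. For moment functions that are unbounded in every direction and have more than two moments, $\ell_n$ is asymptotically a shrinkage criterion of the type used in [5, 6]. Its penalty is determined by the convex hull of the data (Theorem 3).
2. If set-1 identifies $\theta_0$ and has much smaller extremes than set-2, EL is consistent however false set-2 is (Theorem 4).
3. Our main result concerns linear models with additive errors. Among the error laws covered by item 1, it characterizes those for which EL is consistent whenever the valid moments hold a weighted majority (Theorem 7). No set-1 is needed.
4. For i.i.d. symmetric subexponential errors in this class, we obtain the exact rate and the limiting criterion (Theorem 8).
5. Under the usual regularity conditions, a consistent EL estimator can be refitted to give the oracle estimator, with no tuning sequence (Theorem 10).

The number of moments and their violations are fixed throughout.

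Several ingredients are borrowed. Exact recovery by explicit $\ell_1$ minimization is treated by Candès and Tao [11]. Median and Lasso estimators under a majority of valid instruments are due to Han [12], Kang et al. [13], and Windmeijer et al. [14]. Limit shapes of sample clouds go back to Fisher [15] and Davis, Mulrow, and Resnick [16]. The link between penalized slacks and Huber's loss is explained by She and Owen [17]. What is new here is that EL performs this selection unaided, together with the exact condition under which it obeys the majority rule.

Section 2 defines the implicit penalty, Section 3 states the asymptotic theory, and Section 4 gives the refitting rule. Section 5 works out three examples. The proofs are in the appendix.

## 2. Methodology

Write $g_i(\theta)=g(Z_i,\theta)$, and let $\bar g(\theta)$ be their average. Put $m(\theta)=E[g_1(\theta)]$ and $\Sigma(\theta)=E[g_1(\theta)g_1(\theta)^T]$. The violation is $\beta_0=m(\theta_0)$. Its support $S$ indexes the invalid moments, and the complement $V$ indexes the valid ones. We write $|\cdot|$ for the Euclidean norm and $\mathcal E=\{\pm e_1,\dots,\pm e_r\}$ for the signed basis vectors. "W.p.a.1" means with probability approaching one.

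Define the hull of the data and the set of admissible multipliers by

$$
K_n(\theta)=\operatorname{conv}\{g_1(\theta),\dots,g_n(\theta)\},\qquad
\Lambda_n(\theta)=\{\lambda:1+\lambda^Tg_i(\theta)\ge0\text{ for all }i\}.
$$

The *implicit penalty* on a slack vector $\beta\in\mathbb R^r$ is

$$
P_{n,\theta}(\beta)=\sup_{\lambda\in\Lambda_n(\theta)}\lambda^T\beta
=\inf\Big\{\sum_it_i:\ t_i\ge0,\ \sum_it_ig_i(\theta)=-\beta\Big\}. \tag{2}
$$

The two expressions agree by linear programming duality, and they give the gauge of $K_n(\theta)$ at $-\beta$. For $c>0$, the associated shrinkage criterion is

$$
Q_n(\theta;c)=\min_{\beta\in\mathbb R^r}\Big\{\frac c2\,(\bar g(\theta)-\beta)^T\Sigma(\theta)^{-1}(\bar g(\theta)-\beta)+P_{n,\theta}(\beta)\Big\}. \tag{3}
$$

To see why (2) arises, move a small mass $t_i$ to observation $i$. This shifts the weighted mean by about $t_ig_i$. It costs about $nt_i$ in (1), since every other weight shrinks by the factor $1-t_i$. Extreme observations therefore provide cheap slack.

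If the vertices of the hull are $\pm M_je_j$, then $P_{n,\theta}(\beta)=\sum_j|\beta_j|/M_j$. This is the Lasso with tuning parameters $\tau_j=1/M_j$. For unbounded data with finite variance, $\tau_j\to0$ and $\sqrt n\,\tau_j\to\infty$ hold automatically.

Our sharpest results concern the *linear model*

$$
g(Z,\theta)=Z-G\theta,\qquad Z=G\theta_0+\beta_0+\varepsilon,\qquad E[\varepsilon]=0. \tag{4}
$$

Here $G$ is a known $r\times p$ matrix with rows $G_j$, and $\theta_0$ is interior to a compact set $\Theta$. The valid moments *hold a majority* if

$$
\sum_{j\in S}|G_jd|<\sum_{j\in V}|G_jd|\qquad\text{for all }d\ne0. \tag{5}
$$

For a common mean this reads $|S|<r/2$. In general it is the null space condition of $\ell_1$ decoding.

## 3. Asymptotic Theory

**Assumption 1.** $\Theta$ is compact, $g(z,\cdot)$ is continuous, $E[\sup_\theta|g(Z,\theta)|^\kappa]<\infty$ for some $\kappa>2$, and $\Sigma(\theta)$ is nonsingular for every $\theta$.

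**Assumption 2.** For every $\theta\in\Theta$ and $v\neq0$, the variable $v^Tg(Z,\theta)$ is not essentially bounded above.

Assumption 2 is the unboundedness condition of [8]. It places no restriction on the shape of the tails.

**Theorem 3 (Implicit Penalty).** *Under Assumptions 1 and 2 there is $\delta_n=o_p(1)$ such that, w.p.a.1,*

$$
Q_n(\theta;1-\delta_n)\le n^{-1}\ell_n(\theta)\le Q_n(\theta;1+\delta_n)\qquad\text{for all }\theta\in\Theta. \tag{6}
$$

Only the weight matrix in (6) is approximate, while the penalty is exact. Where $\bar g(\theta)=O_p(n^{-1/2})$, the optimal slack is zero and (6) is the classical quadratic expansion. For a single false moment, (6) gives the first order formula of [10]. The theorem joins these two regimes, in any fixed dimension and uniformly in $\theta$.

We first consider two sets of moments, as in [5–7]. Split $g=(g^{(1)},g^{(2)})$ into set-1 and set-2, and put

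$$
A_n=1+\max_i\sup_\theta|g^{(1)}(Z_i,\theta)|.
$$

Let $B_n$ be the largest $b\geq0$ such that $(0,y)\in K_n(\theta_0)$ for all $|y|\le b$, with $B_n=0$ if there is none.

**Theorem 4 (Selection by Tail Weight).** *Let Assumption 1 hold, and let $\theta_0$ be the only zero of $E[g^{(1)}(Z,\theta)]$ in $\Theta$. If $B_n/A_n\to_p\infty$, then $\hat\theta_n\to_p\theta_0$, whatever the value of $E[g^{(2)}(Z,\theta_0)]$.*

*The condition $B_n/A_n\to_p\infty$ holds in particular if $g^{(1)}$ is bounded and $v^Tg^{(2)}(Z,\theta_0)$ is unbounded above for every $v\neq0$.*

In this situation EL believes the moments with the smaller extremes, whether or not they are the true ones. Example 3 shows both the benefit and the danger.

When all the extremes have the same order, selection can still occur, because the hull can have corners.

**Assumption 5.** There are constants $a_n\to\infty$ and positive continuous functions $s_j$ on $\Theta$ such that

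$$
\sup_{\theta\in\Theta}\sup_{|v|=1}\Big|a_n^{-1}\max_iv^Tg_i(\theta)-\max_js_j(\theta)|v_j|\Big|\to_p0 .
$$

**Theorem 6.** *Under Assumptions 1 and 5, uniformly on $\Theta$,*

$$
\frac{a_n}{n}\,\ell_n(\theta)\to_p Q(\theta)=\sum_{j=1}^r\frac{|m_j(\theta)|}{s_j(\theta)}. \tag{7}
$$

*Consequently the distance from $\hat\theta_n$ to $\arg\min Q$ tends to zero in probability.*

We now come to the main result. It assumes neither independence of the error coordinates nor any regularity of their tails.

**Theorem 7 (Selection by Majority).** *Let $r\ge2$, $E[\varepsilon]=0$, and $E|\varepsilon|^\kappa<\infty$ for some $\kappa>2$. Suppose that $v^T\varepsilon$ is unbounded above for every $v\neq0$. The following statements about the law of $\varepsilon$ are equivalent.*

*(a) $\hat\theta_n\to_p\theta_0$ in every linear model (4), of any dimension $p$, in which the valid moments hold a majority.*

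*(b) In every linear model (4), the distance from $\hat\theta_n$ to $\arg\min_{\theta\in\Theta}\|m(\theta)\|_1$ tends to zero in probability.*

*(c) For every $\delta>0$ and $e\in\mathcal E$,*

$$
\Pr\{\|\varepsilon\|_1>(1+\delta)x\}=o\big(\Pr\{e^T\varepsilon>x\}\big),\qquad x\to\infty. \tag{8}
$$

Condition (8) says that a large error is large in essentially one coordinate, that all $2r$ directions are about equally extreme, and that the tail is rapidly varying. Since EL is unchanged when moments are rescaled, unequal scales only put weights into (5).

The strict inequality in (5) cannot be reversed. If it is reversed for some small $d$, let $\beta_0$ agree with $Gd$ on $S$ and vanish on $V$. Then $\|m(\theta_0+d)\|_1<\|m(\theta_0)\|_1$, and (b) shows that EL is inconsistent.

We next determine the rate. In the linear model we always take

$$
a_n=\inf\{x:\Pr(\|\varepsilon\|_1>x)\le1/n\}. \tag{9}
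$$

A tail $\bar F$ is *rapidly varying* if $\bar F((1+\delta)x)=o(\bar F(x))$ for every $\delta>0$. It is *subexponential* if the sum of two independent copies has tail asymptotic to $2\bar F$. Lognormal tails, and Weibull tails with shape less than one, have both properties [18].

**Theorem 8 (Exact Rate).** *In model (4), let the coordinates of $\varepsilon$ be independent copies of a symmetric variable $\xi$ with variance $\sigma^2$. Suppose that the tail of $|\xi|$ is subexponential and rapidly varying, that $\beta_0\ne0$, and that (5) holds. With independent copies $\xi_{jl}$ of $\xi$, define*

$$
W_l=\sum_{j\in S}|\beta_{0,j}|\,\xi_{jl},\qquad
\rho(y)=\max_{|\nu|\le1}\Big(\nu y-\frac{\sigma^2\nu^2}{2}\Big),
$$

$$
\Psi(d)=\sum_{l\in V}\rho(W_l-G_ld)-\sum_{j\in S}\operatorname{sign}(\beta_{0,j})\,G_jd. \tag{10}
$$

*Then $a_n(\hat\theta_n-\theta_0)$ is $O_p(1)$ and is not $o_p(1)$. It converges in distribution to the minimizer of $\Psi$ whenever that minimizer is almost surely unique. Moreover,*

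$$
\frac{a_n^2}{n}\{\ell_n(\theta_0)-\ell_n(\hat\theta_n)\}\to_d\Psi(0)-\min\Psi, \tag{11}
$$

*and this limit is positive with positive probability.*

Uniqueness holds, for instance, if $p=1$ and no signed sum $\sum_j\pm G_j$ vanishes, because $\Psi$ then has no flat piece. The function $\rho$ is Huber's loss. The noise $W_l$ comes from just $|S|$ observations, one extreme observation for each invalid moment.

Here $\xi$ has all moments, so $a_n=n^{o(1)}$. The unpenalized estimator therefore converges slowly, and (11) shows that Wilks' theorem fails for it. The next section repairs both defects.

## 4. Selection without a Tuning Parameter

The following rule is a form of downward testing [14, 19] in which the EL weights replace the critical values.

1. Compute $\hat\theta_n$ from all $r$ moments, and order the moments by increasing $|\bar g_j(\hat\theta_n)|$.
2. For $k=r,r-1,\dots,p$, fit EL to the first $k$ moments. Stop at the first fit that has a finite criterion and satisfies $\max_in\hat\omega_i\le2$.

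Let $\hat V$, $\hat\theta_n^{\,*}$, and $\ell_n^*$ be the selected set, its estimator, and its criterion. If the rule never stops, keep all the moments. The number 2 can be replaced by any constant greater than one.

**Assumption 9.** The point $\theta_0$ is interior to $\Theta$ and is the only zero of $m_V$. Near $\theta_0$, the function $g_V$ is twice continuously differentiable, and its first two derivatives and $|g_V|^3$ are dominated by an integrable function. The matrix $D=E[\partial g_V(Z,\theta_0)/\partial\theta^T]$ has rank $p$.

**Theorem 10 (Oracle Property).** *Let Assumptions 1, 2, and 9 hold, and suppose that $\hat\theta_n\to_p\theta_0$. Then $\Pr(\hat V=V)\to1$, and*

$$
\sqrt n(\hat\theta_n^{\,*}-\theta_0)\to_dN\big(0,(D^T\Sigma_{VV}(\theta_0)^{-1}D)^{-1}\big),\qquad
2\{\ell_n^*(\theta_0)-\ell_n^*(\hat\theta_n^{\,*})\}\to_d\chi^2_p .
$$

In particular, in model (4) under (5) and (8), the oracle property needs no penalty, no tuning sequence, and no set-1. As in [5, 6], this property is pointwise in the data generating law.

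## 5. Examples

The examples are analytical and use no simulation.

**Example 1 (independent errors).** Let the coordinates of $\varepsilon$ be independent copies of a symmetric $\xi$ with $-\log\Pr(|\xi|>x)\sim cx^\gamma$, where $c,\gamma>0$. Then (8) holds if and only if $\gamma\le1$.

If $\gamma\le1$, subadditivity of $x^\gamma$ gives $E\exp(t\|\varepsilon\|_1^\gamma)<\infty$ for all $t<c$. Markov's inequality with $t(1+\delta)^\gamma>c$ yields (8). If $\gamma>1$, the left side of (8) is at least

$$
\Pr\{|\xi|>(1+\delta)x/2\}^2=\exp\{-(1+o(1))\,2^{1-\gamma}(1+\delta)^\gamma cx^\gamma\},
$$

so (8) fails for small $\delta$. It also fails for regularly varying tails, since it implies rapid variation. Thus EL obeys the majority rule for Laplace and logistic errors, but not for normal errors or for Student errors with more than two degrees of freedom.

The implicit penalty also competes with an explicit one. For Laplace errors, $\ell_n(\theta_0)=O_p(n/\log n)$ by Theorem 6. The SCAD penalty of [6] charges a fixed multiple of $n\tau_n^2$ for any slack bounded away from zero. With $\tau_n=(\log n)^{-1/4}$, which meets the tuning conditions of [6], the slack at the global minimizer therefore tends to zero even when $\beta_0\neq0$. Hence Theorem 4(a) of [6] needs an upper bound on $\tau_n$. Its proof uses the quadratic expansion globally, where (6) applies instead.

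**Example 2 (group indicators as instruments).** Let $J\in\{1,\dots,r\}$ label sites or judges, with probabilities $p_j>0$, and let

$$
X=\pi_J+\eta,\qquad Y=X^T\theta_0+\alpha_J+u,\qquad g_j=1\{J=j\}(Y-X^T\theta).
$$

Suppose that $(u,\eta)$ is centered normal and independent of $J$, and that $u$ is not a linear function of $\eta$. Put $d=\theta-\theta_0$ and $s(d)=\operatorname{sd}(u-\eta^Td)>0$.

Every moment vector lies on a coordinate axis. Within each group, the maxima of the residual and of its negative, divided by $\sqrt{2\log n}$, tend to $s(d)$. By convexity in $d$ the convergence is uniform on compact sets. So Assumption 5 holds, and

$$
Q(\theta)=\frac{1}{s(d)}\sum_jp_j|\alpha_j-\pi_j^Td|.
$$

Since $s(d)\le\operatorname{sd}(u)+\operatorname{sd}(\eta^Td)$, the triangle inequality shows that EL is consistent whenever

$$
\sum_{j\in V}p_j|\pi_j^Td|-\sum_{j\in S}p_j|\pi_j^Td|>\frac{\operatorname{sd}(\eta^Td)}{\operatorname{sd}(u)}\sum_{j\in S}p_j|\alpha_j|\qquad\text{for all }d\neq0 .
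$$

Here the design creates the corners, so normal errors suffice.

**Example 3 (the simulation design of [6]).** Let $Y=\theta_{10}+\theta_{20}X+u$, with a scalar instrument $U_1$ and doubtful instruments $U_2\in\mathbb R^k$. Suppose that $(U_1,U_2,X,u)$ is centered normal and nondegenerate, with $E[U_1X]\ne0$ and $E[U_1u]=0$. The vector $E[U_2u]$ is arbitrary. Replace $U_1$ by its sign, so that set-1 uses the instruments $(1,\operatorname{sign}U_1)$. Then EL with all $k+2$ moments is consistent.

Indeed, $A_n=O_p(\sqrt{\log n})$. Put $\eta=1/(6\sqrt k)$. For $j\le k$ and signs $s,t$, consider the event

$$
0<U_1<1,\qquad \big|(U_2,u)/\sqrt{\log n}-c\,(se_j,t)\big|\le\eta c .
$$

For a small fixed $c>0$ and large $n$, it has probability at least $n^{-1/2}$. So all $4k$ such events occur in the sample w.p.a.1.

On this event $g^{(1)}=(u,u)^T$, the sign of $u$ is $t$, and $g^{(2)}/(c^2\log n)$ lies within $3\eta$ of $st\,e_j$. A convex combination of the observations for $(s,t)$ and $(-s,-t)$ has $g^{(1)}=0$. It follows that $B_n\ge c^2\log n/(2\sqrt k)$, and Theorem 4 applies.

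The same argument applies when $E[U_1u]\ne0$, provided that the root of set-1 lies in $\Theta$. The EL slope then converges to $\theta_{20}+E[U_1u]/E[U_1X]$. One invalid binary instrument thus overrules any fixed number of valid normal instruments, however strong they are.

## Appendix

We may assume that $\kappa\le3$. Put

$$
F_n=n^{-1}\sum_i\sup_\theta|g_i(\theta)|^\kappa,\qquad \Sigma_n(\theta)=n^{-1}\sum_ig_i(\theta)g_i(\theta)^T.
$$

Under Assumption 1, $F_n$ has a finite limit and $\max_i\sup_\theta|g_i(\theta)|=o_p(\sqrt n)$. Also $\bar g\to_pm$ and $\Sigma_n\to_p\Sigma$ uniformly, and the eigenvalues of $\Sigma(\theta)$ are bounded away from zero and infinity.

Let $\phi(x)=x-\log(1+x)$. Lagrange duality [1] gives

$$
n^{-1}\ell_n(\theta)=\sup_\lambda f_n(\lambda),\qquad f_n(\lambda)=\lambda^T\bar g-n^{-1}\sum_i\phi(\lambda^Tg_i), \tag{A.1}
$$

where the supremum is over those $\lambda$ with $1+\lambda^Tg_i>0$ for all $i$. Both sides are infinite unless zero is in the relative interior of $K_n(\theta)$.

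We use two elementary bounds, in which $0<\eta\le1/2$:

$$
\phi(x)\ge\tfrac12x^2-|x|^\kappa\quad(x>-1),\qquad
\phi(x)\le\tfrac12x^2+8\log(1/\eta)\,|x|^\kappa\quad(x\ge\eta-1). \tag{A.2}
$$

For the first, use $\phi\ge x^2/2$ on $(-1,0]$, $\phi\ge x^2/2-x^3/3$ on $[0,1]$, and $\phi\ge0$ beyond. For the second, use $\phi\le x^2/2$ on $[0,\infty)$, $\phi\le x^2/2+|x|^3$ on $[-1/2,0]$, and $\phi\le\log(1/\eta)$ on $[\eta-1,-1/2]$.

**Lemma A.1.** *Under Assumptions 1 and 2, almost surely,*

$$
\inf_\theta\inf_{|v|=1}\max_iv^Tg_i(\theta)\to\infty,\qquad \sup_\theta\sup_{\lambda\in\Lambda_n(\theta)}|\lambda|\to0 .
$$

*Proof.* Fix $M>0$. For each pair $(v,\theta)$, the event $v^Tg(Z,\theta)>M$ has positive probability. By continuity, the pair has a neighborhood on which this inequality holds throughout with positive probability. Finitely many such neighborhoods cover the compact set of pairs, and each of the corresponding events eventually occurs in the sample. From then on the infimum exceeds $M$. Taking $v=-\lambda/|\lambda|$ gives $|\lambda|\le1/M$ on $\Lambda_n(\theta)$. ∎

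**Proof of Theorem 3.** By (A.2), every $\lambda$ allowed in (A.1) satisfies

$$
f_n(\lambda)\le\lambda^T\bar g-\tfrac12\lambda^T\Sigma_n\lambda+|\lambda|^\kappa F_n .
$$

For a lower bound, take a nonzero $\lambda\in\Lambda_n(\theta)$ and put $\eta=|\lambda|^2$. By Lemma A.1, eventually $\eta\le1/2$. Since $(1-\eta)\lambda^Tg_i\ge\eta-1$, (A.2) gives

$$
f_n((1-\eta)\lambda)\ge\lambda^T\bar g-\tfrac12\lambda^T\Sigma_n\lambda-|\lambda|^3|\bar g|-16\log(1/|\lambda|)\,|\lambda|^\kappa F_n .
$$

By Lemma A.1, each remainder in these two bounds is $o_p(1)\,\lambda^T\Sigma\lambda$, uniformly in $\theta$ and $\lambda\in\Lambda_n(\theta)$. So is $\lambda^T(\Sigma_n-\Sigma)\lambda$. Hence (6) holds with $Q_n(\theta;c)$ replaced by

$$
\max_{\lambda\in\Lambda_n(\theta)}\Big\{\lambda^T\bar g(\theta)-\frac1{2c}\lambda^T\Sigma(\theta)\lambda\Big\}. \tag{A.3}
$$

This is the convex conjugate, at $\bar g(\theta)$, of the sum of a finite quadratic and the convex indicator of $\Lambda_n(\theta)$. The conjugate of such a sum is the infimal convolution of the two conjugates [20, Theorem 16.4], which is (3). ∎

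**Proof of Theorem 4.** We first bound $\ell_n(\theta_0)$ from above. If $\lambda=(\lambda_1,\lambda_2)\in\Lambda_n(\theta_0)$, then $1+\lambda_2^Ty\ge0$ for all $|y|\le B_n$. Thus $|\lambda_2|\le1/B_n$.

The function $\Phi_n(\lambda)=n^{-1}\sum_i\phi(\lambda^Tg_i(\theta_0))$ is convex and vanishes at zero. By (A.2) there are constants $c,c'>0$ such that, w.p.a.1, $\Phi_n(\lambda)\ge c|\lambda|^2$ for $|\lambda|\le c'$. By convexity, $\Phi_n(\lambda)\ge c|\lambda|\min(|\lambda|,c')$ on its whole domain. Since $\bar g^{(1)}(\theta_0)=O_p(n^{-1/2})$, (A.1) gives, w.p.a.1,

$$
\frac{\ell_n(\theta_0)}n\le\frac{|\bar g^{(2)}(\theta_0)|}{B_n}+\frac{|\bar g^{(1)}(\theta_0)|^2}{4c}=o_p(1/A_n). \tag{A.4}
$$

Now fix $\delta>0$. There are $b,C>0$ such that, w.p.a.1, $|\bar g^{(1)}(\theta)|\ge b$ and $\|\Sigma_n(\theta)\|\le C$ whenever $|\theta-\theta_0|\ge\delta$. Take

$$
t=\min\Big\{\frac12,\frac{b}{2C}\Big\},\qquad \lambda_1=\frac{t\,\bar g^{(1)}}{A_n|\bar g^{(1)}|},\qquad \lambda_2=0.
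$$

As $\phi(x)\le x^2$ for $|x|\le1/2$ and $A_n\ge1$,

$$
\frac{\ell_n(\theta)}n\ge\frac{tb}{A_n}-\frac{t^2C}{A_n^2}\ge\frac{tb}{2A_n}.
$$

Comparison with (A.4) proves consistency.

For the last assertion, suppose that $|g^{(1)}|\le C$. If $\lambda^Tg(Z,\theta_0)\ge0$ almost surely, the unboundedness of set-2 forces $\lambda_2=0$. Then $\lambda^Tg$ is nonnegative with mean zero, so $\lambda^T\Sigma(\theta_0)\lambda=0$ and $\lambda=0$. The covering argument of Lemma A.1 now shows that $K_n(\theta_0)$ eventually contains a centered ball of some fixed radius $c>0$. The same argument shows that its projection on set-2 contains a centered ball of radius $b_n\to\infty$.

For $|y|\le b_n$, choose $(x,y)\in K_n(\theta_0)$. Mix it with $(-cx/C,0)\in K_n(\theta_0)$, using the weights $c/(c+C)$ and $C/(c+C)$. The result is $(0,cy/(c+C))$. Hence $B_n\to\infty$, while $A_n$ is bounded. ∎

**Proof of Theorem 6.** Assumption 5 implies Assumption 2. By homogeneity, it also gives

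$$
\max_i\{-\lambda^Tg_i(\theta)\}=(1+o_p(1))\,a_n\max_js_j(\theta)|\lambda_j|
$$

uniformly in $\theta$ and $\lambda\ne0$. So $a_n\Lambda_n(\theta)$ lies between two dilations, by factors $1\pm o_p(1)$, of the box $\{\mu:s_j(\theta)|\mu_j|\le1\text{ for all }j\}$. The quadratic term in (A.3) is uniformly $O_p(a_n^{-2})$. Maximizing the linear term over the box proves (7). The last claim follows because $Q$ is continuous on the compact set $\Theta$. ∎

**Proof of Theorem 7.** Assumptions 1 and 2 hold in every model (4) with this error law. Write

$$
H(x)=\Pr(\|\varepsilon\|_1>x),\qquad h_n(v)=\max_iv^T\varepsilon_i,\qquad R_n=\max_i\|\varepsilon_i\|_1 .
$$

*(c) implies (b).* Since $\Pr(e^T\varepsilon>x)\le H(x)$, condition (8) makes $H$ rapidly varying. Let $0<\delta<1$. By (9), $H(a_n)\le1/n<H((1-\delta)a_n)$. Therefore

$$
nH((1+\delta)a_n)\to0,\qquad n\Pr\{e^T\varepsilon>(1-\delta)^2a_n\}\to\infty\quad(e\in\mathcal E).
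$$

It follows that $R_n/a_n\to_p1$ and $h_n(e)/a_n\to_p1$. Hence the observation attaining $h_n(e)$, divided by $a_n$, tends to $e$. Together with $h_n(v)\le R_n\|v\|_\infty$, this gives $h_n(v)/a_n\to_p\|v\|_\infty$ uniformly on the unit sphere.

As $g_i(\theta)-\varepsilon_i$ is bounded, Assumption 5 holds with $s_j=1$. Theorem 6 gives (b).

*(b) implies (a).* For $d\ne0$, the triangle inequality and (5) give

$$
\|\beta_0-Gd\|_1\ge\|\beta_0\|_1-\sum_{j\in S}|G_jd|+\sum_{j\in V}|G_jd|>\|\beta_0\|_1 .
$$

*(a) implies (c).* We proceed in three steps.

*Step 1: scalar projections.* Let $L_n(x)$ be the infimum of $-n^{-1}\sum_i\log(n\omega_i)$ over probability weights with $\sum_i\omega_i\varepsilon_i=x$. It is convex in $x$, and

$$
n^{-1}\ell_n(\theta)=L_n(G(\theta-\theta_0)-\beta_0).
$$

For fixed $v\neq0$, the quantity $L_n^v(t)=\inf_{v^Tx=t}L_n(x)$ is the normalized EL criterion of the scalar moment $t-v^T\varepsilon$. Its largest admissible multiplier is $1/(h_n(v)-t)$, and $h_n(v)\to\infty$. So Theorem 3, in the form (A.3), gives

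$$
h_n(v)L_n^v(t)\to_pt\quad\text{uniformly for $t$ in compact subsets of }(0,\infty). \tag{A.5}
$$

*Step 2: consistency determines the hull.* Let $w$ have a unique coordinate $j$ of largest modulus, and put $e=\operatorname{sign}(w_j)e_j$. Take $p=r-1$, let the columns of $G$ be a basis of $w^\perp$, and set $\beta_0=-e$. Every nonzero $x\perp w$ satisfies

$$
|x_j|\le\sum_{l\ne j}\frac{|w_l|}{|w_j|}\,|x_l|<\sum_{l\ne j}|x_l| ,
$$

so (5) holds. By (a), $\hat x=G(\hat\theta_n-\theta_0)+e\to_pe$.

W.p.a.1, $\hat\theta_n$ is interior to $\Theta$ and has a finite criterion. By convexity it then minimizes $\ell_n$ over all of $\mathbb R^p$. Thus $L_n(\hat x)=L_n^w(\|w\|_\infty)$. On the other hand, $L_n(\hat x)\ge L_n^v(v^T\hat x)$ for every $v$. For fixed $v$ with $v^Te>0$, (A.5) now yields

$$
\frac{h_n(w)}{\|w\|_\infty}\le(1+o_p(1))\,\frac{h_n(v)}{v^Te}.
$$

The special cases $v=e$ and $w=e$ read

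$$
h_n(w)\le(1+o_p(1))\|w\|_\infty h_n(e),\qquad (v^Te)\,h_n(e)\le(1+o_p(1))h_n(v). \tag{A.6}
$$

Let $e,e'\in\mathcal E$ lie on different axes, and let $0<t<1$. Applying both inequalities to $e+te'$ gives

$$
t\,h_n(e')\le(1+o_p(1))\,h_n(e+te')\le(1+o_p(1))\,h_n(e).
$$

Since $t$ is arbitrary and $r\ge2$, all ratios among the $2r$ numbers $h_n(e)$ tend to one.

For a sign vector $s\in\{\pm1\}^r$ and $\eta>0$, subadditivity of $h_n$ and (A.6) give

$$
h_n(s)\le h_n(s+\eta s_1e_1)+\eta\,h_n(-s_1e_1)\le(1+2\eta+o_p(1))\,h_n(e_1).
$$

Because $R_n=\max_sh_n(s)$ and $R_n\ge h_n(e)$, we conclude that

$$
h_n(e)/R_n\to_p1\qquad\text{for every }e\in\mathcal E. \tag{A.7}
$$

*Step 3: the hull determines the tail.* This step follows Gnedenko's treatment of relatively stable maxima [21]. Eventually $h_n(e_1)$ and $h_n(-e_1)$ are attained by different observations. So (A.7) implies that the ratio of the two largest values of $\|\varepsilon_i\|_1$ tends to one in probability.

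Suppose that $H((1+\delta)x_k)\ge cH(x_k)$ for some $c,\delta>0$ and $x_k\to\infty$. Take $n=\lfloor1/H(x_k)\rfloor$. The probability that one norm exceeds $(1+\delta)x_k$ and all the others are at most $x_k$ is

$$
nH((1+\delta)x_k)\,(1-H(x_k))^{n-1}\ge c\exp(-1)+o(1).
$$

This contradicts the preceding paragraph, so $H$ is rapidly varying.

Finally, let $x\to\infty$ and take $n=\lfloor1/H((1+\delta)x)\rfloor$. By rapid variation, $nH((1+\delta/2)x)\to\infty$. Thus $R_n>(1+\delta/2)x$ w.p.a.1, and (A.7) gives $h_n(e)>x$ w.p.a.1. Hence $n\Pr(e^T\varepsilon>x)\to\infty$, which is (8). ∎

**Proof of Theorem 8.** Let $\bar F=1-F$ be the tail of $|\xi|$, and write $a=a_n$ and $\beta=\beta_0$. Subexponentiality implies [18, Chapter 3]

$$
H(x)\sim r\bar F(x),\qquad \bar F(x+t)\sim\bar F(x)\quad\text{for each fixed }t. \tag{A.8}
$$

With rapid variation this gives (8), and therefore Assumption 5 with $s_j=1$. By symmetry we may change signs so that $\beta_j>0$ for $j\in S$.

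For $j\in S$, let $i_j$ minimize $\varepsilon_{ij}$ over $i$, with ties broken at random. Write

$$
\varepsilon_{i_j}=-M_je_j+y_j,\qquad y_{jj}=0.
$$

Then $M_j/a\to_p1$. The columns of the array $(\varepsilon_{ij})$ are independent. Hence $y_j=O_p(1)$, the indices $i_j$ are distinct w.p.a.1, and the variables $W_{n,l}=\sum_{j\in S}\beta_jy_{jl}$, $l\in V$, converge jointly in distribution to $(W_l)$.

*Step 1: reduction to a quadratic program.* Fix $d$, put $x=\beta-Gd/a$, and substitute $\lambda=\mu/a$ in (A.3). The feasible set becomes

$$
\mathcal M=\{\mu:a+\mu^T(\varepsilon_i+x)\ge0\text{ for all }i\},
$$

and $\|\mu\|_\infty\le1+o_p(1)$ on $\mathcal M$. Since $a\bar\varepsilon=o_p(1)$, Theorem 3 gives

$$
\frac{a^2}n\,\ell_n(\theta_0+d/a)=\max_{\mu\in\mathcal M}J(\mu)+o_p(1),\qquad
J(\mu)=a\mu^T\beta-\mu^TGd-\tfrac12\mu^T\Sigma_0\mu,
$$

where $\Sigma_0=\sigma^2I+\beta\beta^T$.

The constraint for observation $i_j$ is $z_j(\mu)\ge0$, where

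$$
z_j(\mu)=a-M_j\mu_j+\mu^T(y_j+x).
$$

Use this identity to eliminate $\mu_j$ from the term $a\mu^T\beta$. Uniformly over bounded $\mu$, we obtain

$$
J(\mu)=c_n+T_n(\mu)-\sum_{j\in S}\frac{a\beta_j}{M_j}z_j(\mu)+o_p(1), \tag{A.9}
$$

where

$$
c_n=a^2\sum_{j\in S}\frac{\beta_j}{M_j},\qquad
T_n(\mu)=\sum_{j\in S}\beta_j\,\mu^T(y_j+\beta)-\mu^TGd-\tfrac12\mu^T\Sigma_0\mu .
$$

The coefficients of $T_n$ are $O_p(1)$. When $\mu_S=\mathbf 1$ and $\mu_V=\nu$,

$$
T_n(\mathbf 1,\nu)=c_n'-\sum_{j\in S}G_jd+\sum_{l\in V}\Big\{\nu_l(W_{n,l}-G_ld)-\frac{\sigma^2\nu_l^2}2\Big\}, \tag{A.10}
$$

where $c_n'$ depends on neither $d$ nor $\nu$.

*Step 2: the other constraints are slack.* Fix $\eta\in(0,1)$, and let $\mu_V=\nu$ with $\|\nu\|_\infty\le1-\eta$. The linear equations $z_j(\mu)=0$, $j\in S$, have a solution w.p.a.1. It satisfies $\mu_j=a/M_j+O_p(1/a)$ uniformly in $\nu$. We claim that, w.p.a.1, all these points belong to $\mathcal M$.

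Fix $L,T>0$. By (A.8) there are $b_n\to\infty$ and $t_n\to\infty$ such that

$$
n\bar F(b_n)\to L,\qquad \sup_{u\ge b_n}\frac{\bar F(u-1)}{\bar F(u+t_n)}\to1 .
$$

Consider the following three events.

(i) $M:=\min_{j\in S}M_j\ge b_n+t_n$.

(ii) Every observation with $\|\varepsilon_i\|_1>b_n$ has one coordinate of modulus greater than $b_n$, and all its other coordinates have modulus at most $T$.

(iii) In each column, any two moduli greater than $b_n$ differ by more than $t_n$.

Their probabilities of failure are at most, respectively,

$$
r\{1-\bar F(b_n+t_n)/2\}^n\to r\exp(-L/2),
$$

$$
n\{H(b_n)-r\bar F(b_n)F(T)^{r-1}\}\to rL\{1-F(T)^{r-1}\},
$$

$$
rn^2\bar F(b_n)\sup_{u\ge b_n}\{\bar F(u-1)-\bar F(u+t_n)\}\to0 .
$$

Choosing $L$ large, and then $T$ large, makes the sum of these limits arbitrarily small.

On the three events, consider an observation $i\notin\{i_j:j\in S\}$. There are three cases.

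- If $\|\varepsilon_i\|_1\le b_n$, use $\|\mu\|_\infty\le a/M+O_p(1/a)$ and (i). This gives $a+\mu^T\varepsilon_i\ge(a/M)t_n-O_p(1)$.
- If its large coordinate is in $V$, then $a+\mu^T\varepsilon_i\ge(\eta-o_p(1))a$.
- If its large coordinate is $j\in S$, then $-\varepsilon_{ij}\le M_j-t_n$ by (i) and (iii). This gives $a+\mu^T\varepsilon_i\ge\mu_jt_n-O_p(1)$.

The bounds are uniform in $i$ and $\nu$ and tend to infinity, whereas $\mu^Tx=O_p(1)$. This proves the claim.

*Step 3: the limit.* By Step 2 and (A.9), letting $\eta\downarrow0$,

$$
\max_{\mathcal M}J\ge c_n+\max_{\|\nu\|_\infty\le1}T_n(\mathbf 1,\nu)-o_p(1).
$$

By (A.9), a maximizer must therefore have $0\le z_j=O_p(1)$, and so $\mu_S\to_p\mathbf 1$. Since also $\|\mu_V\|_\infty\le1+o_p(1)$, (A.9) gives the matching upper bound. By (A.10), the convex functions

$$
\Psi_n(d)=\frac{a^2}n\{\ell_n(\theta_0+d/a)-\ell_n(\theta_0)\}
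$$

converge to $\Psi-\Psi(0)$ in finite dimensional distributions.

Take an almost sure representation of their values on a countable dense set. Pointwise convergence of convex functions on a dense set is locally uniform [20, Theorem 10.8]. Moreover, $\rho(y)\ge|y|-\sigma^2/2$, so (5) implies that $\Psi(d)\to\infty$ as $|d|\to\infty$. By convexity, the minimizers of $\Psi_n$ stay bounded and accumulate only at minimizers of $\Psi$, and the minimum values converge. This proves tightness, convergence under uniqueness, and (11).

Finally, $\nabla\Psi(0)$ equals $-\sum_{l\in V}G_l^T\rho'(W_l)$ plus a constant. The variables $\rho'(W_l)$ are independent and nondegenerate, and $G_l\ne0$ for some $l\in V$. So zero fails to minimize $\Psi$ with positive probability. This proves the two remaining assertions. ∎

**Proof of Theorem 10.** Since $\bar g(\hat\theta_n)\to_p\beta_0$, the moments in $V$ come first in the ordering w.p.a.1. It remains to show that the rule rejects every set $A\supsetneq V$ and accepts $V$.

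Let $A\supsetneq V$. The function $m_A$ has no zero, so $\inf_\theta|\bar g_A(\theta)|$ is bounded away from zero w.p.a.1. A fit with a finite criterion has weights $n\hat\omega_i=1/(1+\hat\lambda^Tg_{A,i})$. Hence $1-n\hat\omega_i=n\hat\omega_i\,\hat\lambda^Tg_{A,i}$. If all $n\hat\omega_i\le2$, then at the fitted parameter

$$
|\bar g_A|=\Big|n^{-1}\sum_i(1-n\hat\omega_i)\,g_{A,i}\Big|\le2|\hat\lambda|\,n^{-1}\sum_i|g_{A,i}|^2 .
$$

The right side is $o_p(1)$, by Lemma A.1 applied to $g_A$. Therefore $A$ is rejected w.p.a.1.

For the correctly specified set $V$, Assumptions 1 and 9 give three standard facts. The fitted multiplier is $O_p(n^{-1/2})$ [3, Theorem 3.1]. The estimator has the stated normal limit [3, Theorem 3.2]. The likelihood ratio has the stated $\chi_p^2$ limit [2, Theorem 2]. The first fact implies that $\max_i|n\hat\omega_i-1|\to_p0$, so $V$ is accepted w.p.a.1. On that event the refitted estimator and criterion are those of the oracle, and the other two facts complete the proof. ∎
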